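# Whittle Indexability in Opportunistic Scheduling: A Counterexample and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar, Kasbekar, Pattathil and Shetty model energy efficient scheduling of finite queues over Markov channels as an average cost restless bandit. Their main theorem asserts that the model is Whittle indexable. We show that this theorem is false as stated. For every buffer size, positive holding cost and admissible energy function that is not linear on the feasible batch sizes, indexability fails for some admissible three-state channel and some small Poisson arrival rate. A two-packet buffer suffices. We then give a short proof of indexability under any one of four additional conditions: a one-packet buffer, sufficiently heavy traffic, a sufficiently large holding cost, or linear energy cost with an i.i.d. channel.

## I. Introduction

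A wireless transmitter can save energy by waiting for a better channel or by spreading its packets over several slots. Both choices add delay. When several users share the channel, the scheduler must also decide who transmits. Whittle's heuristic [2] makes this decision by ranking the users with an index computed for each queue separately. It relies on *indexability*: raising a tax on idleness should never make idleness optimal in a state where it was not optimal before.

In this paper we examine the model of Borkar, Kasbekar, Pattathil and Shetty [1], whose Theorem IV.1 asserts indexability for every convex increasing energy function. **That theorem has no proof at full strength, because it is false.** We give a counterexample within its assumptions, and then prove its conclusion under each of four explicit restrictions.

The counterexample rests on a simple effect. With a nonlinear energy cost, a backlog that can be cleared in one slot now may need two slots if the channel deteriorates. Waiting can therefore *increase* the expected number of transmissions. Making access to the channel more expensive can then turn a waiting user into a transmitting one.

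We next place these results among earlier work. The argument of [1] adapts the single user analysis of [3] and passes from convexity of the value function to threshold policies and then to indexability. A charge for access, however, is a fixed cost, and it is classical in inventory theory that fixed costs destroy convexity [4]. Non-indexable bandits have been known since [2]. Gast, Gaujal and Khun [5] give small examples and discuss ambiguities in the definition. We know of no earlier counterexample within the model of [1].

On the positive side, comparing the future activity caused by the two actions is the idea behind Niño-Mora's conditions [6]. Akbarzadeh and Mahajan [7, Proposition 2] prove indexability of discounted two-action bandits when the discount factor is below $1/2$, and when activation restarts the process. Our heavy traffic and linear cost conditions are average cost analogues of those two results. We prove them directly.

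Section II states the model. Section III reduces the dynamic programming equation and derives the estimates we need. Section IV contains the counterexample and the sufficient conditions. Section V gives a numerical instance, and Section VI concludes.

## II. Model, Problem Formulation and Background

Whittle's relaxation separates the multiuser problem of [1] into one problem per queue. Indexability is a property of these problems, so we consider a single queue.

Its state is $(x,\mu)$, where $x\in\{0,\dots,M\}$ is the backlog and $\mu$ is the channel state. In slot $n$ the queue is passive ($U_n=0$) or active ($U_n=1$). An active queue sends $Z_n\in\{0,\dots,X_n\}$ packets, and

$$X_{n+1}=(X_n-U_nZ_n+K_{n+1})\wedge M. \tag{1}$$

The arrivals $K_n$ are i.i.d. Poisson with mean $\Lambda>0$. Independently of them, the channel is an irreducible Markov chain on a finite set of positive numbers. Its kernel $q$ is stochastically monotone: $q(a,\cdot)$ first order dominates $q(b,\cdot)$ whenever $a>b$.

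The objective is the long-run average of

$$CX_n+U_n\mu_nf(Z_n)+(1-U_n)\lambda. \tag{2}$$

Here $C>0$ is the holding cost, the energy function $f$ is convex and increasing with $f(0)=0$, and $\lambda$ is the tax on passivity. These assumptions hold throughout.

Let $\mathcal P(\lambda)$ be the set of states in which passivity attains the minimum in the dynamic programming equation. The queue is **Whittle indexable** if $\mathcal P(\lambda)$ decreases from the whole state space to the empty set as $\lambda$ runs from $-\infty$ to $+\infty$. In [1] this property is asserted for each fixed value of $\mu$, which is equivalent.

It is convenient to put $\nu=-\lambda$. After subtracting the constant $\lambda$ from (2), passivity is free and every activation incurs the *charge* $\nu$. Indexability requires the passive set to grow with $\nu$.

## III. Dynamic Programming and the Value Function

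### A. The Dynamic Programming Equation

Write $K$ for the next arrival and $\mu'$ for the next channel state. For a function $V$ on the state space, set $W(y,\mu)=\mathbb E[V((y+K)\wedge M,\mu')\mid\mu]$ and

$$TV(x,\mu)=Cx+\min\Big\{W(x,\mu),\ \nu+\min_{0\le z\le x}\big[\mu f(z)+W(x-z,\mu)\big]\Big\}. \tag{3}$$

The average cost equation is $V+\beta=TV$. The following lemma is the standard span contraction argument [8, Ch. 8].

**Lemma III.1.** *This equation has a solution, and $V$ is unique up to an additive constant. For every $V_0$, the iterates $T^nV_0$ converge to $V$ modulo constants.*

*Proof.* The smallest channel state $\mu_0$ can be entered from some state, so stochastic monotonicity gives $q(\mu_0,\mu_0)>0$. By irreducibility, there is $k\ge1$ with $q^k(\mu,\mu_0)>0$ for all $\mu$. Any arrival of $M$ or more packets fills the buffer. Hence there is $\rho>0$ such that, from every state and under every policy, the state at time $k$ is $s_0=(M,\mu_0)$ with probability at least $\rho$.

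Let $h=V_1-V_2$. Using the optimal $k$-step policy for each terminal cost in the problem with the other terminal cost gives

$$\rho h(s_0)+(1-\rho)\min h\ \le\ T^kV_1-T^kV_2\ \le\ \rho h(s_0)+(1-\rho)\max h.$$

Thus $T^k$ is a contraction on functions modulo constants, with norm $\max h-\min h$. Its unique fixed point is also fixed by $T$ and attracts every orbit of $T$. ∎

If $\nu<0$, activating and sending nothing is strictly better than passivity, so the passive set is empty. **From now on $\nu\ge0$.**

We measure values relative to the empty queue. Define

$$(Ag)(y,\mu)=\mathbb E\big[g((y+K)\wedge M,\mu')-g(K\wedge M,\mu')\mid\mu\big], \tag{4}$$

and put $v(x,\mu)=V(x,\mu)-V(0,\mu)$ and $H=Av$. Then $H(y,\mu)=W(y,\mu)-W(0,\mu)$. Since $TV(0,\mu)=W(0,\mu)$, subtracting the equation at $(0,\mu)$ from the one at $(x,\mu)$ gives

$$v(x,\mu)=Cx+\min\Big\{H(x,\mu),\ \nu+\min_{0\le z\le x}\big[\mu f(z)+H(x-z,\mu)\big]\Big\}, \tag{5}$$

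with $v(0,\mu)=H(0,\mu)=0$. Passivity is optimal exactly when

$$D_\nu(x,\mu):=\nu+\min_{0\le z\le x}\big[\mu f(z)+H(x-z,\mu)\big]-H(x,\mu) \tag{6}$$

is nonnegative.

The same subtraction applies to value iteration. Let $v_0(x,\mu)=Cx$ and $H_n=Av_n$, and let $v_{n+1}$ be the right side of (5) with $H_n$ in place of $H$. Lemma III.1 gives $v_n\to v$ and $H_n\to H$.

### B. Monotonicity and Dependence on the Charge

**Lemma III.2.** *Every increment in $x$ of $v_n$, and of $v$, is at least $C$. Moreover,*

$$0\le v(x,\mu)\le Cx+\nu+\mu f(x).$$

*Proof.* The first claim holds for $v_0$. If it holds for $v_n$, then $H_n$ is nondecreasing in $x$. Match an action that sends $z\ge1$ packets from $x+1$ with the active action that sends $z-1$ from $x$. Match an action that sends nothing with itself. In both cases the term inside the minimum is no larger at $x$, which proves the claim for $v_{n+1}$. It passes to the limit. The upper bound follows by taking $z=x$ in (5). ∎

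Let $\theta=\mathbb P(K<M)<1$ and $\omega(g)=\max_{x,y,\mu}|g(x,\mu)-g(y,\mu)|$. On the event $K\ge M$, the random variable in (4) does not depend on $y$. Therefore

$$\omega(Ag)\le\theta\,\omega(g). \tag{7}$$

We write $\Delta$ for the change in a quantity when the charge rises from $\nu$ to $\nu+\delta$, where $\delta>0$.

**Lemma III.3.** *Passivity is strictly optimal in every state when $\nu>\theta CM/(1-\theta)$. For all $\nu\ge0$ and $\delta>0$,*

$$|\Delta D(x,\mu)-\delta|\ \le\ \omega(\Delta H)\ \le\ \frac{\theta\delta}{1-\theta}. \tag{8}$$

*Proof.* By (5), $0\le v\le CM+\omega(H)$. So (7) gives $\omega(H)\le\theta CM/(1-\theta)$, and the first claim follows from $D_\nu\ge\nu-\omega(H)$.

The change in a minimum lies between the smallest and largest changes in its terms. Applied to (6), this gives the first inequality of (8). Applied to (5), it gives $\omega(\Delta v)\le\omega(\Delta H)+\delta$. Since $\Delta H=A\Delta v$, (7) gives the second inequality. ∎

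Thus the passive set always has the two required limits. Also, $D_\nu(x,\mu)$ is continuous in $\nu$ and $D_0\le0$, so every state has a charge at which the two modes are equally good. The remaining question is whether the passive sets are nested.

## IV. Whittle Indexability

### A. Failure for Nonlinear Energy Costs

**Theorem IV.1.** *Fix $M\ge2$, $C>0$ and an energy function $f$ that is not linear on $\{0,\dots,M\}$. There are a three-state channel and an arrival rate satisfying the assumptions of Section II, a state $(m,\mu)$, and taxes $\lambda_1<\lambda_2<0$ such that, in this state, activity is strictly optimal at $\lambda_1$ and passivity is strictly optimal at $\lambda_2$. In particular, this queue is not Whittle indexable.*

*Proof.* Let $c=f(1)$, and let $m$ be the least positive integer with $f(m)\ne cm$. Then $2\le m\le M$, and convexity gives $\eta:=f(m)-cm>0$. Only the products $\mu f(z)$ enter the cost. Rescaling $f$ and the channel values by reciprocal factors, we may therefore assume $\eta=4mC$.

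Put $R=CM+3\eta+3f(M)$ and choose $0<\varepsilon<C/(4R)$. Take channel states $1,2,3$ and

$$\Lambda=\varepsilon,\qquad q=\begin{pmatrix}1-\varepsilon&\varepsilon&0\\ 1/2&0&1/2\\ 0&\varepsilon&1-\varepsilon\end{pmatrix}. \tag{9}$$

This kernel is irreducible, and it is stochastically monotone because $\varepsilon<1/2$. Fix $0\le\nu\le3\eta$ and put $r=2\varepsilon R<C/2$.

*Step 1: the effect of rare events.* By Lemma III.2, $v$ is nondecreasing in $x$ with values in $[0,R]$. So for $g=v$ the random variable in (4) lies in $[0,R]$. It equals $v(y,\mu')$ when $K=0$. An arrival has probability at most $\varepsilon$, as does leaving channel state $1$ or $3$. Hence

$$
\begin{aligned}
|H(y,\mu)-v(y,\mu)|&\le r\qquad(\mu=1,3),\\
\big|H(y,2)-\tfrac12\big(v(y,1)+v(y,3)\big)\big|&\le r.
\end{aligned}\tag{10}
$$

For $\mu\in\{1,3\}$ and $x\ge1$ it follows that $Cx+H(x,\mu)>v(x,\mu)$. Sending nothing therefore cannot attain the minimum in (5), and

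$$v(x,\mu)=Cx+\nu+\min_{1\le z\le x}\big[\mu f(z)+H(x-z,\mu)\big]\qquad(\mu=1,3). \tag{11}$$

*Step 2: comparison with a frozen channel.* For $\mu=1,2,3$, define $u(0,\mu)=0$ and

$$u(x,\mu)=Cx+\nu+\min_{1\le z\le x}\big[\mu f(z)+u(x-z,\mu)\big]. \tag{12}$$

This is the cost of emptying the queue when there are no arrivals and the channel stays fixed. Since $f(z)=cz$ for $z<m$, induction gives

$$
\begin{aligned}
u(x,\mu)&=\nu+(C+\mu c)x\qquad(1\le x<m),\\
u(m,\mu)&=\nu+(C+\mu c)m+\min\{\mu\eta,\ \nu+C\}.
\end{aligned}\tag{13}
$$

The two terms in the last minimum correspond to sending all $m$ packets and to leaving one for the next slot.

Compare (11) with (12), using (10) and $H(0,\mu)=u(0,\mu)=0$. Induction on $x$ gives $|v(x,\mu)-u(x,\mu)|\le(x-1)r$ for $x\ge1$ and $\mu=1,3$. With $\bar u(y)=\frac12(u(y,1)+u(y,3))$, the second line of (10) then yields

$$|H(y,2)-\bar u(y)|\le yr\qquad(0\le y\le m). \tag{14}$$

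*Step 3: the decision at $(m,2)$.* We have $D_\nu(m,2)=\min\{\nu,d_\nu\}$, where

$$d_\nu=\nu+\min_{1\le z\le m}\big[2f(z)+H(m-z,2)\big]-H(m,2).$$

By (13), $\bar u(y)=u(y,2)$ for $y<m$. So (12) and (14) give

$$\big|d_\nu-(J_\nu-mC)\big|\le2mr<mC,\qquad J_\nu:=u(m,2)-\bar u(m).$$

Again by (13),

$$J_\nu=\min\{2\eta,\nu+C\}-\tfrac12\min\{\eta,\nu+C\}-\tfrac12\min\{3\eta,\nu+C\}.$$

At $\nu=2\eta-C>0$ we get $J_\nu=\eta/2=2mC$, so $D_\nu(m,2)>0$. At $\nu=3\eta-C$ we get $J_\nu=0$, so $D_\nu(m,2)<0$. The theorem follows with $\lambda_1=C-3\eta$ and $\lambda_2=C-2\eta$. ∎

*Remark.* Both inequalities are strict and concern the same channel state. Neither a tie-breaking rule nor parametrizing the index by $\mu$ removes the failure.

Nor does it help to call a stationary policy optimal whenever its average cost is minimal. The average cost of such a policy exceeds $\beta$ by the stationary mean of its slack in (3). An optimal one must therefore use minimizing actions on its recurrent class. This class contains $(M,1)$. By Step 1, a run of slots with no arrivals and no channel changes leads from there to $(0,1)$, and $(m,2)$ is one step further. So every average-optimal stationary policy makes the stated choices at $(m,2)$.

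### B. Sufficient Conditions

**Theorem IV.2.** *The queue is Whittle indexable if at least one of the following holds:*

- *(a) $M=1$.*
- *(b) $\mathbb P(K\ge M)\ge1/2$.*
- *(c) $e^{-\Lambda}C\ge\mu_{\max}\big(f(M)-f(M-1)\big)$, where $\mu_{\max}$ is the largest channel value.*
- *(d) $f$ is linear on $\{0,\dots,M\}$ and the channel states are i.i.d.*

*Proof.* The limits of the passive set were established in Section III. It suffices to show $\Delta D\ge0$ for all $\nu\ge0$ and $\delta>0$. In cases (a)–(c) we show $\omega(\Delta H)\le\delta$, which is enough by (8).

(a) Here $v(1,\mu)=C+\min\{H(1,\mu),\nu+\mu f(1)\}$, so $\omega(\Delta v)\le\max\{\omega(\Delta H),\delta\}$. By (7), $\omega(\Delta H)\le\theta\max\{\omega(\Delta H),\delta\}$. As $\theta<1$, this forces $\omega(\Delta H)\le\delta$.

(b) Use $\theta\le1/2$ in (8).

(c) Keeping only the event $K=0$, Lemma III.2 shows that every increment of $H_n(\cdot,\mu)$ is at least $e^{-\Lambda}C$. By hypothesis and convexity, this is at least every increment of $\mu f$ on $\{0,\dots,M\}$. Hence $z=x$ is a best active action, the function $G_n=H_n-\mu f$ is nondecreasing in $x$, and

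$$v_{n+1}=Cx+\mu f(x)+\min\{G_n,\nu\}.$$

We claim that $\Delta v_n$ is nondecreasing in $x$ with values in $[0,\delta]$. This holds for $n=0$. If it holds for $n$, then (4) shows that $\Delta H_n$ has the same two properties. With $G_n$ evaluated at charge $\nu$, the cases $G_n\le\nu$ and $G_n>\nu$ both give

$$
\begin{aligned}
\Delta v_{n+1}&=\min\{G_n+\Delta H_n,\ \nu+\delta\}-\min\{G_n,\nu\}\\
&=\min\{\delta,\ \Delta H_n+(G_n-\nu)^+\}.
\end{aligned}
$$

The last expression again has both properties, which proves the claim. In the limit, $0\le\Delta H\le\delta$.

(d) Suppose $v_n$ is concave in $x$, as $v_0$ is. Since it is also nondecreasing, (4) shows that $H_n$ is concave. Then $\mu f(z)+H_n(x-z,\mu)$ is concave in $z$ and is minimized at $z=0$ or $z=x$. Thus $v_{n+1}=Cx+\min\{H_n,\nu+\mu f(x)\}$ is concave too.

For an i.i.d. channel, $H$ does not depend on $\mu$. In the limit we obtain

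$$v=Cx+\min\{H(x),\ \nu+\mu f(x)\},\qquad D_\nu=\min\{\nu,\ \nu+\mu f(x)-H(x)\}.$$

It is therefore enough to show $\Delta H\le\delta$. Suppose not. Since $\Delta H(0)=0$, the interval $[\min\Delta H,\max\Delta H]$ has positive length and contains $\delta$. By the formula for $v$, it then contains every value of $\Delta v$. Now (7) gives $0<\omega(\Delta H)\le\theta\,\omega(\Delta H)$, a contradiction. ∎

## V. A Numerical Instance

Take

$$M=2,\qquad C=1,\qquad f(z)=4z^2,\qquad \Lambda=\varepsilon=1/300,$$

with the channel (9). In the proof of Theorem IV.1 we then have $m=2$, $\eta=8$, $R=74$ and $r<1/2$.

The table lists the terms compared in (5) at the state $(2,2)$. The entries come from (13), and the error bounds from (14). Activating without sending is omitted because it costs $\nu$ more than waiting.

| Tax $\lambda$ | Wait | Send one | Send two | Optimal action |
|---|---|---|---|---|
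| $-23$ | $57\pm1$ | $63\pm\frac12$ | $55$ | send two |
| $-15$ | $45\pm1$ | $47\pm\frac12$ | $47$ | wait |

Raising the tax on passivity thus makes the queue passive. Here $e^{-\Lambda}C>0.99$ and $\mu_{\max}(f(2)-f(1))=36$. So condition (c) would no longer be sufficient if its right side were divided by $37$.

The instance also shows where the argument of [1] breaks down.

1. Lemma III.3 of [1] asserts that $V$ is convex in the backlog. At $\nu=15$, however, (11) gives $v(1,1)=20$ and $v(2,1)\le33$, while $v(0,1)=0$. The induction in [1] averages two binary activation decisions, and their average need not be an available action.
2. The proof of Theorem IV.1 of [1] uses the same function $V$ at two different taxes. This omits the term $\Delta H$, which in our example outweighs the change in the tax.

## VI. Conclusions

The assumptions of [1] guarantee the two limits of the passive set and an indifference tax for every state, but they do not guarantee Whittle indexability. The only positive buffer size for which indexability holds for all other admissible data is $M=1$. For larger buffers, conditions (b)–(d) of Theorem IV.2 each restore it.

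We do not claim that these conditions are necessary. In particular, we have not decided indexability for the two-state instances simulated in [1], and our results do not contradict the empirical performance reported there. A natural next question is whether a constant or two-state channel suffices for general convex energy costs.
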